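# THE BEST REGRET CONSTANT FOR SAMPLE MEAN BASED UPPER CONFIDENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agrawal's bandit policies use only the sample mean of each arm, and their regret constant has a Cramér rate in place of the Kullback–Leibler number. We ask how much information the sample mean actually retains. For any two laws with finite Kullback–Leibler number, we show that the divergence between their $k$-fold convolutions grows at a rate given by a maximum over *characters*, functions whose product over a sample depends only on its sum. This rate gives a regret lower bound for all sample mean based upper confidence bound policies, and for policies that see only the totals of long blocks of plays. Under regularity conditions the bound is attained in both classes. The Cramér rate turns out to be the right constant for laws with densities, for rational rewards, and throughout the bounded and sub-Gaussian models. It is not right in general: with finitely many reward values, the best constant depends on the rational relations among them.

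UPPER CONFIDENCE BOUNDS; CONTRACTION PRINCIPLE; CONVOLUTION POWERS; INFORMATION PROJECTION

## 1. Introduction

In the multi-armed bandit problem, a player repeatedly chooses among several sources of i.i.d. rewards with unknown laws. Lai and Robbins [12] and Burnetas and Katehakis [4] showed that the regret of a uniformly good policy is at least a constant times $\log n$, with a constant determined by Kullback–Leibler numbers. Ramdas [14] has recently characterized the models in which this constant can be attained when all the data may be used.

Agrawal [1] constructed upper confidence bounds from the sample mean alone. In his regret bound the Kullback–Leibler number is contracted to a Cramér rate. The same constant appears in the analysis of KL-UCB for bounded rewards [7]. Honda and Takemura [11] obtained its analogue for $d$ empirical moments and asked whether theirs is best possible. These are all upper bounds, and they use the statistic only through its large deviations. A converse has to account for every Borel function of the sample mean, so it requires the growth rate of the Kullback–Leibler number between two convolution powers. For sufficiently regular densities and lattice laws, local limit theorems give this rate, as in the study of conditioned sums [17]. We determine it for all laws with finite Kullback–Leibler number, and deduce the best regret constant.

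In Section 2 we define the rate and the two classes of policies that we study.

In Section 3 we prove the formula for the rate (Theorem 3.2). It needs no moment or smoothness assumption. The characters that occur in it are non-negative, unbounded relatives of Šreider's generalized characters [15]. Exponential families built from semigroup characters are treated by Lauritzen [13]. Our proof combines Topsøe's information projection [16] with a resampling argument in the spirit of Boltzmann's $H$-theorem.

In Section 4 we prove the regret lower bound for an arbitrary family of laws (Theorem 4.1), and use the characters to construct policies that attain it (Theorem 4.2).

In Section 5 we compute the rate. We show that Agrawal's constant cannot be improved in the usual models, exhibit a model in which it can, and give a partial answer to the question in [11].

## 2. The problem

Arm $j\in\{1,\dots,p\}$, $p\ge2$, has law $\rho_j$ in a known family $\mathcal N$ of laws on $\mathbb R$ with finite means. Write $m_\rho$ for the mean of $\rho$, and let $m^*=\max_j m_{\rho_j}$. Arm $j$ is *inferior* if $m_{\rho_j}<m^*$. If it is played $T_n(j)$ times in the first $n$ stages, the regret is $\sum_j(m^*-m_{\rho_j})ET_n(j)$. A policy is *uniformly good* if its regret is $o(n^a)$ for all $a>0$ and all choices of the laws. For a reward sequence $X_1,X_2,\dots$ put $S_i=X_1+\dots+X_i$ and $\bar X_i=S_i/i$.

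*Three rates.* Let $\mathcal I(\rho,\nu)$ be the Kullback–Leibler number, and let
$$I_\nu(x)=\sup_\theta\Big\{\theta x-\log\int e^{\theta y}\nu(dy)\Big\}.$$
We write $\nu^k$ for a product measure and $\nu^{*k}$ for a convolution power. The sequence $\mathcal I_k(\rho,\nu):=\mathcal I(\rho^{*k},\nu^{*k})$ is subadditive, by data processing. When $\mathcal I(\rho,\nu)<\infty$ we may therefore define
$$\mathcal D(\rho,\nu):=\lim_{k\to\infty}\frac{\mathcal I_k(\rho,\nu)}{k}=\inf_k\frac{\mathcal I_k(\rho,\nu)}{k}.\tag{2.1}$$
Otherwise we set $\mathcal D(\rho,\nu)=\infty$. With each infimum taken over $\{\nu\in\mathcal N:m_\nu>z\}$, put
$$J(x,z)=\inf I_\nu(x),\qquad D(\rho,z)=\inf\mathcal D(\rho,\nu),\qquad K(\rho,z)=\inf\mathcal I(\rho,\nu).$$
We shall see that $J(m_\rho,z)\le D(\rho,z)\le K(\rho,z)$.

A uniformly good policy has $\liminf ET_n(j)/\log n\ge1/K(\rho_j,m^*)$ for each inferior arm [4], [12]. It is *asymptotically efficient* if it always attains this bound. The function $J$ is the $J^1$ of [1]. For light-tailed rewards, Agrawal's policy has $\limsup ET_n(j)/\log n\le1/J(m_{\rho_j},m^*)$ when $J$ is positive and continuous.

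*Upper confidence bound policies.* Let $g_{ni}:\mathbb R\to\mathbb R\cup\{\infty\}$, $i\le n$, be Borel functions. After trying each arm once, the index policy plays at stage $n+1$ an arm that maximizes $g_{n,T_n(j)}(\bar X^j_{T_n(j)})$. Put
$$L_n(z)=\sup\{i\le n:g_{ni}(\bar X_i)\ge z\},\qquad\sup\varnothing=0.$$
We speak of a *sample mean based UCB policy* if the following hold for all $\rho\in\mathcal N$.

**A1.** $g_{ni}$ is non-decreasing in $n$.

**A2.** If $z<m_\rho$, then $P_\rho(g_{ni}(\bar X_i)<z\text{ for some }i\le n)=o(1/n)$.

**A3.** If $z>m_\rho$, then $L_n(z)/n\to0$ in $P_\rho$-probability.

Conditions A1–A2 are those of [1], and A3 is much weaker than the bound $EL_n(z)=O(\log n)$ established there. Some such condition is needed, because replacing any index by $\arctan g_{ni}+4n$ makes A1–A2 true without changing the policy. We assume no continuity or monotonicity in the sample mean.

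**Theorem 2.1** (Agrawal [1], proof of Theorem 2.2). *Under A1–A2, for an inferior arm $j$ and any $z<m^*$,*
$$ET_n(j)\le E_{\rho_j}L_n(z)+o(\log n).$$

*Block policies.* A *block policy* divides time into blocks, each spent on one arm, and observes only the total reward of each block. It chooses the arm and the length at the start of the block, by any rule, possibly randomized. Let $N_n(j)$ count the blocks begun on arm $j$ by stage $n$. The policy is *sparse* if $EN_n(j)=o(\log n)$ whenever $j$ is inferior.

## 3. A contraction principle for sums

In this section $\rho$ and $\nu$ are probability measures on $\mathbb R^d$ with $\mathcal I(\rho,\nu)<\infty$.

**Definition 3.1.** A *character* of $\nu$ is a Borel function $\chi:\mathbb R^d\to[0,\infty)$ with $\int\chi\,d\nu=1$ such that, for every $k$, some Borel function $\chi_k$ satisfies
$$\chi(x_1)\cdots\chi(x_k)=\chi_k(x_1+\dots+x_k)\qquad\nu^k\text{-a.e.}\tag{3.1}$$
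The set of characters is denoted by $\mathcal X(\nu)$.

**Theorem 3.2.** *We have*
$$\mathcal D(\rho,\nu)=\max_{\chi\in\mathcal X(\nu)}\int\log\chi\,d\rho,\tag{3.2}$$
*and the maximizer is unique up to $\nu$-null sets.*

Normalized exponentials are characters, and the supremum over them alone is $I_\nu(m_\rho)$. The supremum over all probability densities is $\mathcal I(\rho,\nu)$. The integrals in (3.2) are defined in $[-\infty,\infty)$, by the variational inequality
$$\int\log f\,dP\le\mathcal I(P,Q)+\log\int f\,dQ\tag{3.3}$$
applied to $f=\max(\chi,1)$.

The proof uses three lemmas. Call a law $Q$ on $(\mathbb R^d)^m$ *admissible* if $\mathcal I(Q,\nu^m)<\infty$ and the sum of its $m$ coordinates has law $\rho^{*m}$. Its *mean marginal* is the average of the laws of those coordinates. Let $\mathcal R$ be the set of mean marginals of admissible laws, over all $m\ge1$.

Clearly $\rho\in\mathcal R$. The set $\mathcal R$ is also convex: if $Q$ and $Q'$ are admissible with $m$ and $m'$ coordinates, then $tQ^{m'}+(1-t)(Q')^{m}$ is admissible with $mm'$ coordinates.

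**Lemma 3.3** (Topsøe [16]; see also [6], Theorem 1). *Let $\mathcal C$ be a convex set of probability measures with $\kappa=\inf_{\pi\in\mathcal C}\mathcal I(\pi,\nu)<\infty$. There is a probability measure $\pi_*$, not necessarily in $\mathcal C$, such that*
$$\mathcal I(\pi,\nu)\ge\mathcal I(\pi,\pi_*)+\kappa\qquad\text{for all }\pi\in\mathcal C.\tag{3.4}$$

**Lemma 3.4.** *$\mathcal D(\rho,\nu)\le\mathcal I(\pi,\nu)$ for every $\pi\in\mathcal R$.*

*Proof.* Let $Q$ be admissible with $m$ coordinates and mean marginal $\pi$, and fix $\varepsilon>0$. Relative entropy is the limit of its restrictions to a generating sequence of finite partitions. So we can partition $\mathbb R^d$ into $c$ cells of positive $\nu$-measure such that
$$\mathcal I(Q,\nu^m)-\mathcal I(\hat Q,\hat\nu^m)\le\varepsilon,$$
where a hat denotes the induced law of the cell labels.

Let $k=mN$ and $P=Q^N$. Denote by $S$ the sum of the $k$ coordinates, by $Z$ their sequence of labels, and by $\tau$ the empirical distribution of $Z$. Under $P$ the sum has law $\rho^{*k}$. Data processing and the chain rule give
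$$\mathcal I_k(\rho,\nu)\le\mathcal I(P_\tau,\nu^k_\tau)+E_P\,\mathcal I(P_{S|\tau},\nu^k_{S|\tau}).\tag{3.5}$$

Since addition is commutative, $\nu^k_{S|Z}$ depends on $Z$ only through $\tau$, and so equals $\nu^k_{S|\tau}$. By convexity, data processing and the chain rule, the second term of (3.5) is at most
$$E_P\,\mathcal I(P_{S|Z},\nu^k_{S|Z})\le\mathcal I(P,\nu^k)-\mathcal I(\hat P,\hat\nu^k)\le N\varepsilon.$$

Each possible value $t$ of $\tau$ has $\nu^k$-probability at least $(k+1)^{-c}e^{-k\mathcal I(t,\hat\nu)}$. The first term of (3.5) is therefore at most $kE_P\mathcal I(\tau,\hat\nu)+c\log(k+1)$. As $N\to\infty$, $\tau\to\hat\pi$ in probability, and $\mathcal I(\cdot,\hat\nu)$ is bounded and continuous. Dividing by $k$, we obtain
$$\mathcal D(\rho,\nu)\le\mathcal I(\hat\pi,\hat\nu)+\varepsilon\le\mathcal I(\pi,\nu)+\varepsilon.\qquad\square$$

Let $G_l$ be the Markov kernel that replaces $(x_1,\dots,x_l)$ by a draw from $\nu^l$ conditioned to have the same sum. It preserves $\nu^l$, and from $\nu^l$-almost every starting point it preserves the sum. If $\pi\ll\nu$, the density of $\pi^lG_l$ with respect to $\nu^l$ is
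$$\frac{d\pi^{*l}}{d\nu^{*l}}(x_1+\dots+x_l).\tag{3.6}$$
Hence, when $\mathcal I(\pi,\nu)<\infty$,
$$\mathcal I(\pi^lG_l,\nu^l)=\mathcal I_l(\pi,\nu),\qquad\mathcal I(\pi^l,\pi^lG_l)=l\,\mathcal I(\pi,\nu)-\mathcal I_l(\pi,\nu).\tag{3.7}$$

**Lemma 3.5.** *For every $\pi\in\mathcal R$ and $l\ge1$ there is $\pi'\in\mathcal R$ with $l\,\mathcal I(\pi',\nu)\le\mathcal I_l(\pi,\nu)$.*

*Proof.* Take an admissible $Q$ with $m$ coordinates and mean marginal $\pi$. After averaging over permutations, every coordinate has law $\pi$. Form an $l\times m$ array with independent rows of law $Q$. Each column then has law $\pi^l$.

Apply $G_l$ independently to each column. The total of the array is unchanged, so it has law $\rho^{*lm}$. By data processing, the divergence of the new array from $\nu^{lm}$ is at most $l\,\mathcal I(Q,\nu^m)$. The new array is thus admissible. Its mean marginal $\pi'$ is that of $\pi^lG_l$. Relative entropy with respect to a product measure is superadditive, so convexity and (3.7) give
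$$l\,\mathcal I(\pi',\nu)\le\mathcal I(\pi^lG_l,\nu^l)=\mathcal I_l(\pi,\nu).\qquad\square$$

*Proof of Theorem 3.2.* For any character, (3.1) and (3.3) give
$$k\int\log\chi\,d\rho=\int\log\chi_k\,d\rho^{*k}\le\mathcal I_k(\rho,\nu).$$
Hence $\int\log\chi\,d\rho\le\mathcal D(\rho,\nu)$.

For the converse, apply Lemma 3.3 to $\mathcal R$, and choose $\pi_r\in\mathcal R$ with $\mathcal I(\pi_r,\nu)\to\kappa$. By (3.4) and Pinsker's inequality, $\pi_r\to\pi_*$ in total variation. In particular $\pi_*$ has a density $\chi$ with respect to $\nu$.

Fix $l$. Lemma 3.5 shows that $\mathcal I_l(\pi_r,\nu)\ge l\kappa$, so by (3.7)
$$\mathcal I(\pi_r^l,\pi_r^lG_l)\le l\,(\mathcal I(\pi_r,\nu)-\kappa)\to0.$$
Passing to the limit in total variation gives $\pi_*^l=\pi_*^lG_l$. By (3.6), this is identity (3.1), and thus $\chi\in\mathcal X(\nu)$. Now (3.4) with $\pi=\rho$, followed by Lemma 3.4, gives
$$\int\log\chi\,d\rho=\mathcal I(\rho,\nu)-\mathcal I(\rho,\pi_*)\ge\kappa\ge\mathcal D(\rho,\nu).\tag{3.8}$$

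Finally, the geometric mean of two distinct maximizers would have $\nu$-integral in $(0,1)$. Normalizing it would give a character with a larger value. $\square$

## 4. Sample mean based upper confidence bounds

**Theorem 4.1.** *Let $\mathcal N$ be arbitrary. Under any sample mean based UCB policy, and under any uniformly good sparse block policy, every inferior arm satisfies*
$$\liminf_{n\to\infty}\frac{ET_n(j)}{\log n}\ge\frac1{D(\rho_j,m^*)}.\tag{4.1}$$

*Proof.* Both parts are changes of measure in the manner of [12]. Fix $\nu\in\mathcal N$ with $m_\nu>m^*$ and $\mathcal I(\rho_j,\nu)<\infty$, and let $\kappa>\mathcal D(\rho_j,\nu)$. It suffices to prove the bound $1/\kappa$.

*UCB policies.* Fix $z\in(m^*,m_\nu)$ and $\varepsilon\in(0,1)$, and put $k=\lfloor(1-\varepsilon)\log n/\kappa\rfloor$. Choose $b$ with $\mathcal I_b(\rho_j,\nu)<b\kappa$. Reduce $X_1,\dots,X_i$ to the sums of $\lfloor i/b\rfloor$ successive groups of $b$ rewards, together with the rewards left over. Let $\Lambda_i$ be the likelihood ratio of $\rho_j$ to $\nu$ for these data. By the strong law, $i^{-1}\log\Lambda_i\to\mathcal I_b(\rho_j,\nu)/b$ almost surely under $\rho_j$. Therefore
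$$P_{\rho_j}\Big(\max_{i\le k}\Lambda_i>e^{k\kappa}\Big)\to0.$$
The reduced data determine $\bar X_i$. By A2 for $\nu$, for large $n$ and all $i\le k$,
$$P_{\rho_j}\big(g_{ni}(\bar X_i)<z,\ \Lambda_i\le e^{k\kappa}\big)\le e^{k\kappa}/n\le n^{-\varepsilon}.$$
So, with probability tending to one, $g_{ni}(\bar X_i^j)\ge z$ for all $i\le k$.

Suppose that this event occurs and $T_{2n}(j)\le k$. By A1, arm $j$ has index at least $z$ at the decisions for stages $n+1,\dots,2n$, and hence so does the arm played. Up to stage $2n$, arm $l$ is played with index at least $z$ at most $L^l_{2n}(z)$ times. Thus $\sum_lL^l_{2n}(z)\ge n$, an event whose probability tends to zero by A3. It follows that $P(T_{2n}(j)>k)\to1$. Let $\varepsilon\to0$.

*Block policies.* By (2.1) there is $C$ with $\mathcal I_k(\rho_j,\nu)\le k\kappa+C$ for all $k$. Compare the law of the history observed by stage $n$ with its law when $\rho_j$ is replaced by $\nu$. In the chain rule, each completed block of length $k$ on arm $j$ contributes $\mathcal I_k(\rho_j,\nu)$, and nothing else contributes. The divergence is therefore at most $\kappa ET_n(j)+CEN_n(j)$. Since the history determines $T_n(j)$, uniform goodness makes this divergence at least $(1-o(1))\log n$; see [8], proof of Theorem 1. Sparseness completes the proof. $\square$

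Where $D=J$, the policy of [1] already supplies the matching upper bound. To go further we impose two conditions. Put
$$\operatorname{dist}(\nu,\nu')=\inf\{t\ge0:e^{-t}\nu\le\nu'\le e^t\nu\}\in[0,\infty].$$

**R1.** $\mathcal I$ is finite on $\mathcal N^2$, and $\mathcal N$ is the union of sets $\mathcal N_1\subset\mathcal N_2\subset\cdots$ that are compact for $\operatorname{dist}$.

**R2.** The laws in $\mathcal N$ have finite variances, and $J(x,z)>0$ for $x<z$.

These hold for the family of all laws with a given finite support, for the Laplace shifted family, and for any countable family on $[0,1]$ with finite Kullback–Leibler numbers.

**Theorem 4.2.** *Under R1–R2 there are a sample mean based UCB policy and a uniformly good sparse block policy such that, for all choices of the laws and every inferior arm,*
$$\limsup_{n\to\infty}\frac{ET_n(j)}{\log n}\le\frac1{\lim_{w\uparrow m^*}D(\rho_j,w)}.\tag{4.2}$$

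This matches (4.1) unless the non-decreasing function $D(\rho_j,\cdot)$ jumps at $m^*$.

*Proof.* The index tests a slowly growing part of $\mathcal N$, a device also used in [14].

*Construction.* Each $\mathcal I_b$ is continuous on $\mathcal N^2$, because $\operatorname{dist}(\nu^{*b},\nu'^{*b})\le b\operatorname{dist}(\nu,\nu')$ and the log likelihood ratios are integrable. By (2.1), $\mathcal D$ is upper semicontinuous. Given $(\rho_0,\nu_0)\in\mathcal N_r^2$, let $\chi$ be its maximizer in (3.2). Since $\log\chi$ is $\rho_0$-integrable, there are open balls $\mathcal U,\mathcal V$ about $\rho_0,\nu_0$, of radius at most $1/r$, such that
$$\int\log\chi\,d\rho\ge\mathcal D(\rho,\nu)-\frac1r,\qquad\int\chi\,d\nu\le e^{1/r}\qquad(\rho\in\mathcal U,\ \nu\in\mathcal V).\tag{4.3}$$
Choose a finite set $F_r$ of such triples $(\mathcal U,\mathcal V,\chi)$ for which the sets $\mathcal U\times\mathcal V$ cover $\mathcal N_r^2$. By R1, identity (3.1) holds almost surely under every law in $\mathcal N$.

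Next choose integers $i_1<i_2<\cdots$ such that
$$|F_r|\sum_{i\ge i_r}e^{-i/r}\le2^{-r}\tag{4.4}$$
and, for every triple in $F_r$ and every $\rho\in\mathcal U$,
$$P_\rho\Big(\frac1i\log\chi_i(S_i)<\int\log\chi\,d\rho-\frac1r\ \text{ for some }i\ge i_r\Big)\le\frac{2^{-r}}{|F_r|}.\tag{4.5}$$
This is possible because the strong law holds uniformly over a uniformly integrable family [5], and $\rho\le e\rho_0$ on $\mathcal U$.

For $i_r\le i<i_{r+1}$, call $\nu\in\mathcal N_r$ *excluded at* $(n,i,x)$ if some triple in $F_r$ has $\nu\in\mathcal V$ and $\chi_i(ix)\ge ne^{2i/r}$. Put $g'_{ni}=\infty$ if $i<\max(i_1,\sqrt{\log n})$, and otherwise
$$g'_{ni}(x)=\max\big(x,\ \sup\{m_\nu:\nu\in\mathcal N_r\text{ is not excluded at }(n,i,x)\}\big).$$
Finally let
$$g''_{ni}(x)=\inf\{y\ge x:iJ(x,y)\ge4\log n\},\qquad g=\min(g',g'').$$
Here $g''$ is the index of [1] with a larger exploration constant. It is monotone in $x$, and the supremum in $g'$ depends on finitely many Borel conditions. So $g$ is Borel, and A1 is clear.

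*Coverage.* We prove a strong form of A2. For $\nu\in\mathcal N$ and $z<m_\nu$,
$$P_\nu\big(g_{ti}(\bar X_i)<z\text{ for some }t\ge n,\ i\le t\big)=o(1/n).\tag{4.6}$$
Let $r(n)$ be the largest $r$ with $i_r\le\sqrt{\log n}$, and take $n$ so large that $\nu\in\mathcal N_{r(n)}$. If $g'_{ti}(\bar X_i)<z$ with $t\ge n$, then $i\ge i_{r(n)}$ and $\nu$ is excluded at $(n,i,\bar X_i)$. By Markov's inequality, (4.3) and (4.4), the union of these events has probability at most $2^{1-r(n)}/n$.

If $g''_{ti}(\bar X_i)<z$, then $\bar X_i<m_\nu$ and $iI_\nu(\bar X_i)\ge4\log t$. By Chernoff's bound this has probability at most $t^{-4}$. Summing over $i\le t$ and $t\ge n$ proves (4.6).

*Rate.* Fix $\rho\in\mathcal N$, $m_\rho<y<w<z$ and $0<\kappa<D(\rho,w)$. By (4.3), (4.5) and the Borel–Cantelli lemma, the following holds $P_\rho$-almost surely for all large $i$, with $i_r\le i<i_{r+1}$. Every $\nu\in\mathcal N_r$ with $m_\nu>w$ lies in the set $\mathcal V$ of a triple for which
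$$\log\chi_i(S_i)\ge i\big(\mathcal D(\rho,\nu)-2/r\big)\ge i\kappa+2i/r.$$
All these laws are excluded once $i\kappa\ge\log n$. Since also $\bar X_i<z$ eventually, $\limsup L_n(z)/\log n\le1/\kappa$ almost surely.

The index $g''$ gives the further bound
$$L_n(z)\le\sup\{i:\bar X_i>y\}+\frac{4\log n}{J(y,w)}.$$
The first term is integrable because the variance is finite [3]. Fatou's lemma now yields
$$\limsup_{n\to\infty}\frac{E_\rho L_n(z)}{\log n}\le\frac1{D(\rho,w)}.\tag{4.7}$$
This proves A3. Theorem 2.1 gives (4.2) on letting $w<z$ increase to $m^*$.

*Blocks.* We use block allocation, in the spirit of [2]. After one play of each arm, select an arm of largest index and play it $\lceil\sqrt i\rceil$ times, where $i$ is its current count. Only block totals are needed.

Fix $z\in(m_{\rho_j},m^*)$ and write $L=L_n^j(z)$. The blocks on arm $j$ begun with index at least $z$ have total length at most $L+\lceil\sqrt L\rceil$. Every other block on $j$, apart from the first play, is chosen when a fixed optimal arm has index below $z$. Those chosen at times in $[2^s,2^{s+1})$ have total length at most $2^{s+2}$, and by (4.6) they occur with probability $o(2^{-s})$. Their expected contribution up to stage $n$ is $o(\log n)$. So (4.7) again gives (4.2). Since $N_n(j)=O(\sqrt{T_n(j)})$, the policy is sparse. $\square$

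## 5. Families of probability measures

Call a character *elementary* if it is a normalized exponential or, on $\mathbb R$, equals $1_{\{a\}}/\nu(\{a\})$ for an atom $a$ at an end of the support. In the latter case $I_\nu(a)=-\log\nu(\{a\})$. Thus every elementary character satisfies
$$\int\log\chi\,d\rho\le I_\nu(m_\rho).\tag{5.1}$$
A law is *spread out* if some convolution power has a non-zero absolutely continuous part.

**Theorem 5.1.** *Let $\rho$ have a finite mean, and let $\mathcal I(\rho,\nu)<\infty$.*

1. *If $\rho$ is spread out on $\mathbb R^d$, the maximizer in (3.2) is an exponential.*
2. *If $\nu$ is carried by $\mathbb Q$, all its characters are elementary.*

*In either case $\mathcal D(\rho,\nu)=I_\nu(m_\rho)$.*

*Proof.* 1. Some $\rho^{*b}$ dominates a positive multiple of Lebesgue measure on an open ball $B$. The maximizer $\chi$ is positive $\rho$-a.e., so $h=\log\chi_b$ is finite a.e. on $B$. By (3.1),
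$$\chi_{k+l}(s+t)=\chi_k(s)\chi_l(t)\qquad\nu^{*k}\otimes\nu^{*l}\text{-a.e.}\tag{5.2}$$
Hence $h(s)+h(t)$ is a function of $s+t$ a.e. on $B^2$. For each small $u$ it follows that $h(s+u)-h(s)$ equals a constant $a(u)$ a.e. on $B\cap(B-u)$. The function $a$ is additive near zero. It is continuous there because translation is continuous in measure, so it is linear. Thus $h(s)=\theta\cdot s+c$ a.e. on $B$.

By (5.2), $\chi_{lb}(s)=e^{\theta\cdot s+lc}$ a.e. on $lB$. Using (5.2) once more, for $\nu$-almost every $x$ and all $l$,
$$\chi_{lb+1}(t)\,e^{-\theta\cdot t-lc}=\chi(x)e^{-\theta\cdot x}\qquad\text{for a.e. }t\in x+lB.$$
The balls $x+lB$ and $x'+lB$ overlap for large $l$. Therefore $\chi(x)e^{-\theta\cdot x}$ is $\nu$-a.e. constant.

2. For atoms $a<b<c$ there are positive integers $u,v$ with $ua+vc=(u+v)b$, and so
$$\chi(a)^u\chi(c)^v=\chi(b)^{u+v}.$$
If $\chi$ is positive at an atom with atoms on both sides, it is therefore positive at all atoms, and $\log\chi$ is affine. If there are such atoms and $\chi$ vanishes at all of them, it is positive at only one end. With at most two atoms the claim is immediate. $\square$

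The next result is a converse to Theorem 5.1 of [1].

**Corollary 5.2.** *Let $\mathcal N=\{\rho_x\}$ consist of spread out laws indexed by their means, which fill an open interval. Suppose that $y\mapsto\mathcal I(\rho_x,\rho_y)$ is finite, continuous and non-decreasing for $y\ge x$. If a sample mean based UCB policy or a sparse block policy is asymptotically efficient, then the laws in $\mathcal N$ are exponential tilts of one another.*

*Proof.* For $x<z<y$, Theorem 4.1 and efficiency give
$$\mathcal D(\rho_x,\rho_y)\ge D(\rho_x,z)\ge K(\rho_x,z)=\mathcal I(\rho_x,\rho_z).$$
Let $z\uparrow y$. Then $\mathcal D(\rho_x,\rho_y)=\mathcal I(\rho_x,\rho_y)$, and (3.8) shows that the maximizer is $d\rho_x/d\rho_y$. It is an exponential by Theorem 5.1. $\square$

Nonparametric models contain laws to which Theorem 5.1 does not apply. For these we use a factorization.

**Lemma 5.3.** *If $\nu=\alpha*\beta$ and $\chi\in\mathcal X(\nu)$, there are $\varphi\in\mathcal X(\alpha)$ and $\psi\in\mathcal X(\beta)$ such that $\chi(u+v)=\varphi(u)\psi(v)$ for $\alpha\otimes\beta$-almost all $(u,v)$.*

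*Proof.* Put $\varphi(u)=\int\chi(u+v)\beta(dv)$ and $\psi(v)=\int\chi(u+v)\alpha(du)$. Integrating (3.1) over one set of summands shows that these are characters. The case $k=2$ of (3.1) gives
$$\chi(u+v)\chi(u'+v')=\chi(u+v')\chi(u'+v)$$
almost everywhere. Integrate over $u'$ and $v'$. $\square$

Let $\operatorname{kl}(x,z)$ denote the Kullback–Leibler number between Bernoulli laws with means $x$ and $z$.

**Theorem 5.4.** *The following hold for every $\rho\in\mathcal N$.*

1. *If $\mathcal N$ consists of all laws on $[0,1]$, then $D(\rho,z)=J(m_\rho,z)=\operatorname{kl}(m_\rho,z)$ for $m_\rho<z<1$.*
2. *If $\mathcal N$ consists of all $\sigma$-sub-Gaussian laws, then $D(\rho,z)=J(m_\rho,z)=(z-m_\rho)^2/2\sigma^2$ for $z>m_\rho$.*

*Proof.* The stated values are lower bounds for $J$, by [9] and by the definition of a sub-Gaussian law. It remains to bound $D$ from above.

Let $\delta=1/M$ for an integer $M$. Write $X\sim\rho$ as $U+V$, with $U\in[0,\delta]$ and $V\in\delta\mathbb Z$. Let $\alpha$ be the law of $U$. Let $\beta$ be any law on $\delta\mathbb Z$ with $E[-\log\beta(\{V\})]<\infty$, and set $\nu=\alpha*\beta$. The law of $(U,V)$ has density at most $1/\beta(\{v\})$ with respect to $\alpha\otimes\beta$, so $\mathcal I(\rho,\nu)<\infty$.

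Factor the maximizer in (3.2) by Lemma 5.3. Jensen's inequality gives $E\log\varphi(U)\le0$, and $\psi$ is elementary by Theorem 5.1. Hence, by (5.1),
$$\mathcal D(\rho,\nu)=E\log\varphi(U)+E\log\psi(V)\le I_\beta(EV).\tag{5.3}$$

For part 1, take $V=\min(\delta\lfloor X/\delta\rfloor,1-\delta)$ and $y\in(z,1)$. Let $\beta$ be the mixture, with weights $1-\delta$ and $\delta$, of the law of $(1-\delta)\operatorname{Bernoulli}(y)$ and the uniform law on $\{0,\delta,\dots,1-\delta\}$. Then $\nu\in\mathcal N$, and $m_\nu>z$ for small $\delta$. Also
$$I_\beta(EV)\le\operatorname{kl}\Big(\frac{EV}{1-\delta},y\Big)-\log(1-\delta).$$
Let $\delta\to0$ and then $y\downarrow z$.

For part 2, take $V=\delta\lfloor X/\delta\rfloor$. Let $\beta$ be the law of $\delta\lfloor Y/\delta\rfloor$, where $Y\sim N(y,s^2)$ with $y>z$ and $s<\sigma$. The condition on $\beta$ holds because $EX^2<\infty$. The measure $\nu$ is the law of $Y$ plus an error bounded by $\delta$. By Hoeffding's lemma and Hölder's inequality it is $(s+\delta)$-sub-Gaussian. For small $\delta$, therefore, $\nu\in\mathcal N$, $m_\nu>z$ and $EV<m_\beta$. Since $\delta\lfloor Y/\delta\rfloor\le Y$, we have $I_\beta(EV)\le(y-EV)^2/2s^2$. Let $\delta\to0$, $s\uparrow\sigma$ and $y\downarrow z$. $\square$

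### 5.1. Examples

**Example 5.5** (*unavoidable losses*). In the Laplace shifted family with gap $\Delta$, we have $K=\Delta+e^{-\Delta}-1$, while $D=J\sim\Delta^2/4$ as $\Delta\to0$. Agrawal's policy is therefore best in its class, and the whole class loses a factor tending to two for small gaps.

In the bounded model the loss can be arbitrarily large. For the point mass at $\frac12$ and $z=\frac12+\Delta$,
$$K=-\log(1-2\Delta),\qquad D=-\tfrac12\log(1-4\Delta^2).$$

**Example 5.6** (*finitely many values*). Let $\rho$ and $\nu$ have the same finite support $A$. Choose a basis of the $\mathbb Q$-span of $A$, and let $v(a)\in\mathbb Q^r$ be the coordinates of $a\in A$. A positive $\chi$ satisfies (3.1) exactly when $\log\chi$ is orthogonal to all integer vectors $(n_a)$ with $\sum n_a=0$ and $\sum n_av(a)=0$. Equivalently, $\log\chi(a)=\theta\cdot v(a)+c$. Hence
$$\mathcal D(\rho,\nu)=\max_{\theta\in\mathbb R^r}\Big\{\theta\cdot\int v\,d\rho-\log\int e^{\theta\cdot v}d\nu\Big\}.$$

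For $A=\{0,1,\sqrt2\}$ this equals $\mathcal I(\rho,\nu)$. On the family of all laws with this support, $K(\rho,\cdot)$ is convex and hence continuous below $\sqrt2$. The policies of Theorem 4.2 are thus asymptotically efficient. The contracted constant is the two-point value $\operatorname{kl}(m_\rho/\sqrt2,z/\sqrt2)$. It is strictly smaller than $K(\rho,z)$, by strict concavity in the dual formula $K(\rho,z)=\max_\lambda E_\rho\log(1-\lambda(X-z))$ of [10].

For $A=\{0,1,\sqrt2,1+\sqrt2\}$, write $X=\xi+\eta\sqrt2$ with $\xi,\eta\in\{0,1\}$, and suppose that $\xi$ and $\eta$ are independent under $\nu$. Then the loss $\mathcal I-\mathcal D$ is exactly their mutual information under $\rho$.

**Example 5.7** (*singular laws*). Let $X$ have the middle-thirds Cantor law $\nu$, and let $V_M$ be its truncation to $M$ ternary digits. By Lemma 5.3 and Theorem 5.1, for $\chi\in\mathcal X(\nu)$ the function $E[\chi(X)\mid V_M]$ is an elementary character of the law of $V_M$. Its parameter $\theta\in[-\infty,\infty]$ does not depend on $M$, by the tower property. Martingale convergence excludes infinite $\theta$ and shows that $\chi$ is an exponential. So $\mathcal D(\rho,\nu)=I_\nu(m_\rho)$ whenever $\mathcal I(\rho,\nu)<\infty$, although every convolution power of $\nu$ is singular.

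At the other extreme, there are Cantor sets that are linearly independent over $\mathbb Q$ [18]. On such a set a sum determines its summands up to order. Every density is then a character, and $\mathcal D=\mathcal I$.

**Example 5.8** (*empirical moments*). Let $\mathcal N$ be all laws on $[0,1]$, and let $f(x)=(x,\dots,x^d)$. Allow the indices, or the block observations, to use sums of $f(X_i)$. The proof of Theorem 4.1 is unchanged, with $\mathcal D$ computed for the image laws under $f$.

Suppose that $\rho_j$ has a non-zero absolutely continuous part. Its image is spread out, since the Jacobian of $\sum_{i\le d}f(x_i)$ is a multiple of the Vandermonde determinant. Let $\pi\in\mathcal N$ have the same first $d$ moments as $\rho_j$, and let $m_{\nu_0}>m^*$. For $\nu=(1-\varepsilon)\nu_0+\varepsilon\rho_j$, Theorem 5.1 and (3.3) bound the rate by
$$\mathcal I(\pi,\nu)\le\mathcal I(\pi,\nu_0)-\log(1-\varepsilon).$$
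Letting $\varepsilon\to0$, we obtain
$$\liminf_{n\to\infty}\frac{ET_n(j)}{\log n}\ge\frac1{\inf_\pi K(\pi,m^*)}.$$
This is the constant achieved by Honda and Takemura [11]. For such arms, no policy in either of our classes improves on it.

## 6. Conclusion

The information that a long sum retains is given by its characters. For the usual reward laws only exponentials matter, and Agrawal's contracted constant is then the best that a sample mean based upper confidence bound can achieve. Where other characters exist they can give a better constant, in some cases the Lai–Robbins one. The same rate governs policies that observe only the totals of long blocks.

Our lower bound covers these two classes. It makes no claim about rules that inspect the sample mean after every play and do not satisfy A1–A3. We have also not determined the weakest conditions under which one policy attains $D$ at every instance.
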